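\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Variances of quasi-arithmetic means]{Necessary and sufficient conditions for variance asymptotics of complex-valued quasi-arithmetic means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F25, 60F05, 26E60, 30C45, 62F12}
\keywords{quasi-arithmetic mean; convergence of moments; convex conformal map; power mean; Cauchy distribution}

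\begin{abstract}
We study quasi-arithmetic means of $n$ i.i.d.\ real random variables, where the generator $f$ maps the upper half-plane conformally onto a convex set.
Akaoka, Okamura and Otobe identified the limit of $n$ times the variance when the means are eventually bounded in $L^{2+\eps}$.
We replace this hypothesis by a necessary and sufficient condition on one observation.
The criterion holds whenever the two-variable mean grows at most polynomially, which is automatic unless the image of $f$ is infinitely flat at $f(\infty)$.
In particular, if $f(X_1)\in L^2$, then a finite variance at a single sample size is enough.
For each remaining generator this is false, although subexponential growth of one moment of order greater than two still suffices.
We also characterize the convergence of higher moments and obtain the second term of the variance.
\end{abstract}

\maketitle

\section{Introduction}

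A heavy-tailed sample can often be averaged after a transformation.
This leads to the quasi-arithmetic mean
$M^f_n=f^{-1}(\frac1n\sum_{j=1}^n f(X_j))$
of i.i.d.\ random variables $X_1,X_2,\dots$.
Its asymptotic normality follows from the delta method (de Carvalho \cite{Carvalho}).
Its variance is harder to control, because $f^{-1}$ may magnify rare events.
Pakes \cite{Pakes} treated the variances of the geometric and harmonic means of positive random variables.

Akaoka, Okamura and Otobe \cite{AOO1} introduced holomorphic generators, so that the observations may have either sign.
In their main theorem for general generators \cite[Theorem 3.2]{AOO2}, $n\Var(M_n^f)$ converges to the value predicted by the delta method.
The hypotheses are that $X_1$ is continuous, $f(X_1)\in L^2$, $E[f(X_1)]\ne0$, and
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}E\big[|M^f_n|^{2+\eps_0}\big]<\infty\quad\text{for some }\eps_0>0.
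\end{equation}
Condition \eqref{eq:old} involves all large sample sizes and has to be checked for each generator separately.
It is also not necessary.

The first contribution of this paper is an exact criterion.
We call $f$ \emph{tame} if the mean of two real numbers grows at most polynomially in them.
For a tame $f$ with $f(X_1)\in L^1$, we show that $n\Var(M^f_n)$ either tends to infinity or converges to the predicted finite value.
The latter occurs if and only if $f(X_1)\in L^2$ and $M^f_m\in L^2$ for a \emph{single} $m$.
We also express this as a moment condition on $X_1$.
The condition depends on an index $p\in[-1,1]$ which we attach to every generator.
Every generator with $p>-1$ is tame, and so are the M\"obius generators of \cite{AOO1}, for which $p=-1$.

The second contribution is that tameness is the exact range of this criterion.
For \emph{every} generator which is not tame, we construct a distribution for which each $M^f_n$ has all moments and $(M^f_n)_n$ converges in $L^2$, but $n\Var(M^f_n)$ is unbounded.
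Thus one may take $\eps_0=0$ in \eqref{eq:old} precisely when $f$ is tame.
For an arbitrary generator, we show that the moments in \eqref{eq:old} may be allowed to grow like $e^{o(n)}$.

The third contribution concerns higher orders for tame generators.
We give a necessary and sufficient condition for the convergence of the $r$-th absolute moment in the central limit theorem, for each $r>2$.
It does not require $f(X_1)\in L^r$.
We also expand the variance up to $o(n^{-2})$ when $f(X_1)\in L^3$.

Section \ref{sec:bk} explains the difficulty and reviews earlier work.
Section \ref{sec:var} states the main result, Theorem \ref{thm:main}, and reduces it to an integrability estimate.
Section \ref{sec:inf} describes generators near infinity.
This description yields the estimate for negative indices in Section \ref{sec:neg} and for non-negative indices in Section \ref{sec:pos}.
Section \ref{sec:wild} contains the counterexamples, and Section \ref{sec:high} the higher-order results.
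Section \ref{sec:app} gives applications.

\section{Background}\label{sec:bk}

\subsection{Motivations}

The integrability of $M^f_n$ depends strongly on $f$.
For the geometric mean, any positive moment of $X_1$ gives all moments of $M^f_n$ for large $n$.
A positive power mean, in contrast, is not integrable unless $X_1$ is \cite[Proposition 5.1]{AOO2}.
Such facts are proved from explicit formulas and the classical inequalities between means, which are not available for a general generator.
Moreover, complex values can cancel, so $|M^f_n|$ may be much larger than $\max_j|X_j|$; see \cite[Remark 1.3]{AOO1}.

In \cite{AOO1,AOO2} the image of $f$ is assumed to be convex so that the mean is well defined.
Our starting point is that this convexity already forces $f$ to behave much like a power or a logarithm at infinity.
Cancellation can exceed polynomial size only in one borderline case.

\subsection{Related works}

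Variance asymptotics for the complex-valued geometric, harmonic and negative power means are given in \cite[Theorems 2.1 and 3.1]{AOO1} and \cite[Theorem 4.2]{AOO2}.
For these generators, the sufficiency part of our criterion is therefore known.
A divergence result under a uniform $L^{1+\eps}$ bound is \cite[Proposition 3.3]{AOO2}.
We follow these papers in separating a Taylor expansion from a rare event.
Combining an exponential probability bound with a higher moment, as we do for negative indices, is the method used for the harmonic mean in \cite[Section 3]{AOO1}.

We do not use \cite[Theorem 3.2]{AOO2} itself.
One step of its proof uses tail moments of order $q>2$ of $\sum_jf(X_j)$, and these are finite only if $f(X_1)\in L^q$.
Theorem \ref{thm:all} below implies that theorem as stated.

Expectations of complex-valued power means are studied by Okamura and Otobe \cite{OO}.
For real-valued means, limit theorems in wider classes are due to Barczy and Burai \cite{BB} and Barczy and P\'ales \cite{BP1}.
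Barczy and P\'ales \cite{BP2} compare expected losses at different sample sizes when the loss composed with $f^{-1}$ is convex, building on Marshall and Proschan \cite{MP}.
Our use of Jensen's inequality in Section \ref{sec:pos} is in the same spirit.

Expansions of moments of functions of sample means are classical under boundedness or growth hypotheses; see \cite{Cramer,Hurt,Khan}.
The coefficients in Theorem \ref{thm:second} are those given by that formal calculation, and what is new there is the hypothesis.
The representation in Lemma \ref{lem:rep} is the classical Schwarz--Christoffel formula for convex maps.
The index measures the angle of the image at $f(\infty)$; for the behavior of conformal maps at corners, see \cite[Chapter 3]{Pommerenke}.

\section{Variance asymptotics}\label{sec:var}

Let $\HH$ be the open upper half-plane.
All generators in this paper satisfy the following assumption from \cite{AOO1,AOO2}.

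\begin{Ass}\label{ass}
There are $\alpha\in\CC$ with $\Im\alpha\le0$ and a simply connected domain $U\supset D:=\overline{\HH}\setminus\{\alpha\}$ such that $f:U\to\CC$ is holomorphic and injective, and $K:=f(D)$ is convex.
\end{Ass}

The inverse $g:=f^{-1}$ is holomorphic on the open set $f(U)\supset K$.
The interior of $K$ is $f(\HH)$, which is therefore convex.
We put $M^f_n(x_1,\dots,x_n):=g(\frac1n\sum_j f(x_j))$.
Replacing $f$ by $cf+c'$ with $c\ne0$ does not change this mean, nor the assertions of our theorems.

Let $X_1,X_2,\dots$ be i.i.d.\ with values in $\RR\setminus\{\alpha\}$; atoms are allowed.
We write $Z_n:=\frac1n\sum_{j=1}^nf(X_j)$ and $M^f_n:=g(Z_n)$.
If $f(X_1)\in L^1$, we let
\[ \mu:=E[f(X_1)],\qquad \gamma:=g(\mu),\qquad \Delta_n:=Z_n-\mu. \]
Here $\mu\in K$, since a convex subset of a Euclidean space, closed or not, contains the mean of each integrable random vector with values in it.

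We put $\Var(Y):=E[|Y-E[Y]|^2]$ if $Y\in L^2$, and $\Var(Y):=\infty$ otherwise.
We write $L^{0+}:=\bigcup_{s>0}L^s$ and $E[Y;\mathcal A]:=E[Y\mathbf 1_{\mathcal A}]$.
The positive constants $c,C$ may change from line to line.

\begin{Def}
The generator $f$ is \emph{tame} if there are $C,\ell>0$ such that
\[ |M^f_2(x,y)|\le C(1+|x|+|y|)^\ell,\qquad x,y\in\RR\setminus\{\alpha\}. \]
The \emph{index} of $f$ is
\[ p:=1+\lim_{y\to\infty}\frac{iyf''(iy)}{f'(iy)}. \]
We let $A(R):=\int_1^R|f'(iy)|\,dy$ for $R\ge1$, and $A(R):=0$ for $0\le R<1$.
\end{Def}

\begin{Prop}\label{prop:index}
The index exists and lies in $[-1,1]$.
If $p>-1$, then $f$ is tame.
If $p\ge0$, then $A(R)\to\infty$ as $R\to\infty$.
\end{Prop}

The tame generators of index $-1$ are described geometrically in Lemma \ref{lem:d}.
For $p\ge0$, let $\Phi:[0,\infty)\to[1,\infty)$ be the inverse of $A|_{[1,\infty)}$.
For $r\ge2$, we consider the following condition on one observation:
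\[
(\mathrm I_r)\qquad
\begin{cases}
X_1\in L^r & \text{if } p>0,\\
\Phi\big(\eps A(|X_1|)\big)\in L^r\text{ for some }\eps>0 & \text{if } p=0,\\
X_1\in L^{0+} & \text{if } p<0.
\end{cases}
\]

\begin{Thm}[criterion for variance asymptotics]\label{thm:main}
Let $f$ be tame and $f(X_1)\in L^1$.
Then the following are equivalent.\\
(a) $f(X_1)\in L^2$ and
\begin{equation}\label{eq:lim}
\lim_{n\to\infty}n\Var(M^f_n)=\frac{\Var(f(X_1))}{|f'(\gamma)|^2}.
\end{equation}
(b) $\liminf_{n\to\infty}n\Var(M^f_n)<\infty$.\\
(c) $f(X_1)\in L^2$, and $M^f_m\in L^2$ for at least one $m\ge1$.\\
(d) $f(X_1)\in L^2$, and $(\mathrm I_2)$ holds.\\
Under these conditions,
\begin{equation}\label{eq:lin}
\lim_{n\to\infty}nE\left[\left|M^f_n-\gamma-\frac{\Delta_n}{f'(\gamma)}\right|^2\right]=0.
\end{equation}
\end{Thm}

\begin{Thm}[arbitrary generators]\label{thm:all}
Let $f$ be any generator and $f(X_1)\in L^2$.
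If $\limsup_{n\to\infty}\frac1n\log E[|M^f_n|^s]\le0$ for some $s>2$, then \eqref{eq:lim} and \eqref{eq:lin} hold.
\end{Thm}

The main work is in the next proposition.
It is proved in Sections \ref{sec:inf}--\ref{sec:pos}, together with Proposition \ref{prop:index}.

\begin{Prop}[integrability]\label{prop:int}
Let $f$ be tame and $r\ge2$.\\
(i) If $M^f_m\in L^r$ for some $m$, then $(\mathrm I_r)$ holds.\\
(ii) Assume $(\mathrm I_r)$. Let $q\ge2$, and assume that either $q=r$ or $f(X_1)\in L^q$.
Then, for all sufficiently large $T$,
\begin{equation}\label{eq:loc}
E\big[|M^f_n|^r;\ |M^f_n|>T\big]=o(n^{1-q}),\qquad n\to\infty.
\end{equation}
\end{Prop}

We also need two standard estimates for sums, of Baum--Katz type \cite{BK}.

\begin{Lem}\label{lem:sum}
Let $\eta_1,\eta_2,\dots$ be i.i.d.\ centered complex random variables in $L^2$, and let $\bar\eta_n:=\frac1n\sum_{j=1}^n\eta_j$.\\
(i) If $q\ge2$ and $\eta_1\in L^q$, then $E[|\bar\eta_n|^q;|\bar\eta_n|>\delta]=o(n^{1-q})$ for each $\delta>0$.\\
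(ii) If $r>2$ and $P(|\eta_1|>t)=o(t^{-1-r/2})$, then the sequence $n^{r/2}\min\{|\bar\eta_n|,1\}^r$ is uniformly integrable.
\end{Lem}

\begin{proof}
For real summands with variance $\sigma^2>0$ and $x,y>0$, the Fuk--Nagaev inequality (\cite{FN}; see also \cite[Chapter 2]{Petrov}) gives
\[ P(n|\bar\eta_n|\ge x)\le nP(|\eta_1|\ge y)+2e^{x/y}\Big(1+\frac{xy}{n\sigma^2}\Big)^{-x/y}. \]
We apply it to the real and imaginary parts with $x=nt/2$ and $y=x/k$, where $k>0$. Then
\begin{equation}\label{eq:FN}
P(|\bar\eta_n|>t)\le 2nP\Big(|\eta_1|\ge\frac{nt}{2k}\Big)+C_k(nt^2)^{-k},\qquad t>0.
\end{equation}
Integrating this with $k=q$, we bound the expectation in (i) by
\[ Cn^{1-q}E\big[|\eta_1|^q;\ |\eta_1|\ge n\delta/(2q)\big]+O(n^{-q})=o(n^{1-q}). \]
For (ii), let $V_n:=\sqrt n\min\{|\bar\eta_n|,1\}$ and $L>0$. With $k=r$ we obtain
\[ E\big[(V_n^r-L^r)_+\big]\le 2r\int_0^1t^{r/2-2}\,(nt)^{1+r/2}P\Big(|\eta_1|\ge\frac{nt}{2r}\Big)dt+CL^{-r}. \]
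Since $r/2-2>-1$, the integral tends to $0$ by dominated convergence.
Letting $L\to\infty$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (a) implies (b), and (c) implies (d) by Proposition \ref{prop:int} (i).

Assume (b). Then $M^f_m\in L^2$ for some $m$.
Let a tilde denote the quantities formed from an independent copy of $(X_j)_j$.
Since $E[|M^f_n-\widetilde M^f_n|^2]=2\Var(M^f_n)$, the variables $\sqrt n(M^f_n-\widetilde M^f_n)$ are tight along a subsequence.
Both means converge to $\gamma$ almost surely, and $f$ is Lipschitz near $\gamma$.
Hence $\sqrt n(Z_n-\widetilde Z_n)$ is tight along that subsequence.

Let $Y$ be the real or the imaginary part of $f(X_1)-f(\widetilde X_1)$.
Its characteristic function $\chi$ takes values in $[0,1]$.
By tightness, there is $t>0$ with $\chi(t/\sqrt n)^n\ge1/2$ along the subsequence.
Thus
\[ nE\big[1-\cos(tY/\sqrt n)\big]\le-n\log\chi(t/\sqrt n)\le\log2, \]
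and Fatou's lemma gives $Y\in L^2$.
Hence $f(X_1)\in L^2$, and (c) holds.

Assume (d). Take $T>|\gamma|$ for which \eqref{eq:loc} holds with $r=q=2$.
Since $g$ is Lipschitz near $\mu$,
\begin{equation}\label{eq:dom}
|M^f_n-\gamma|\le C\min\{|\Delta_n|,1\}+2|M^f_n|\mathbf 1_{\{|M^f_n|>T\}}.
\end{equation}
The sequence $n|\Delta_n|^2$ is uniformly integrable, because it converges in law and all its terms have the same mean as the limit.
By \eqref{eq:loc} and \eqref{eq:dom}, the variables $n|M^f_n-\gamma-\Delta_n/f'(\gamma)|^2$ are uniformly integrable from some $n$ on.
They tend to $0$ in probability, since $g'(\mu)=1/f'(\gamma)$.
This proves \eqref{eq:lin}.
As $\Var(\cdot)^{1/2}$ is a seminorm dominated by the $L^2$ norm, \eqref{eq:lim} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
If $p\ge0$, then $f$ is tame and Theorem \ref{thm:main} (c) holds.
If $p<0$, then Lemma \ref{lem:exp} below gives \eqref{eq:loc} with $r=q=2$.
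Apart from $f(X_1)\in L^2$, the last paragraph of the preceding proof uses nothing else.
\end{proof}

\section{Behavior of generators at infinity}\label{sec:inf}

\begin{Lem}\label{lem:rep}
There is a Borel measure $\nu$ on $\RR$ with $\nu(\RR)\le2$ such that, after $f$ is multiplied by a non-zero constant,
\begin{equation}\label{eq:rep}
if'(z)=\exp\left(-\int_\RR\log\frac{z-s}{i|i-s|}\,\nu(ds)\right),\qquad z\in\HH,
\end{equation}
with the principal logarithm. The index exists and equals $1-\nu(\RR)$.
\end{Lem}

\begin{proof}
A conformal map $F$ of the unit disc onto a convex domain satisfies $|F''(0)|\le2|F'(0)|$ \cite[Section 2.5]{Duren}.
Let $S:=f''/f'$ and $z=x+iy\in\HH$.
Taking $F(\zeta)=f(x+iy\frac{1+\zeta}{1-\zeta})$, we get $|1+iyS(z)|\le1$.
Hence $\Im S(z)\ge0$ and $y|S(z)|\le2$.
By Nevanlinna's theorem \cite[Chapter 3]{Akhiezer}, a holomorphic function on $\HH$ with these properties has the form $S(z)=\int(s-z)^{-1}\nu(ds)$ for a finite measure $\nu$.
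Then $iyS(iy)\to-\nu(\RR)$, so $\nu(\RR)\le2$ and $p=1-\nu(\RR)$.
Finally, the two sides of \eqref{eq:rep} have the same logarithmic derivative.
\end{proof}

Let $\rho(y):=y|f'(iy)|$. By \eqref{eq:rep},
\begin{equation}\label{eq:theta}
\theta(y):=\frac{y\rho'(y)}{\rho(y)}=1-\int_\RR\frac{y^2}{y^2+s^2}\,\nu(ds)\in[p,1],\qquad \lim_{y\to\infty}\theta(y)=p.
\end{equation}
So $\rho(y)=y^{p+o(1)}$, and $\rho(Ly)\ge L^p\rho(y)$ for $L\ge1$.
If $p\ge0$, then $A(R)\ge\rho(1)\log R\to\infty$.
If $p<0$, then
\[ B(R):=\int_R^\infty|f'(iy)|\,dy=R^{p+o(1)}. \]

Since the observations are real, we need asymptotics that are uniform up to the real axis.

\begin{Lem}\label{lem:asym}
The following hold as $R\to\infty$, uniformly in $|t|\le\pi/2$.\\
(i) If $p\ge0$ and $f$ is normalized by \eqref{eq:rep}, then $f(iRe^{it})=A(R)(e^{ipt}+o(1))$.\\
(ii) If $p<0$, then after a further translation and rotation of $f$, we have $f(iRe^{it})=B(R)(ie^{ipt}+o(1))$.
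\end{Lem}

\begin{proof}
We normalize $f$ by \eqref{eq:rep}.
By dominated convergence, $\arg(if'(iy))\to0$, that is,
\begin{equation}\label{eq:axis}
\frac{d}{dy}f(iy)=(1+o(1))|f'(iy)|.
\end{equation}
Let $z=iRe^{it}$ with $|t|<\pi/2$. Then
\[ \frac{f'(z)}{f'(iR)}=\exp\left(\int_\RR\log\frac{iR-s}{z-s}\,\nu(ds)\right). \]
We have $\max\{R,|s|\}\cos t\le|z-s|\le R+|s|$.
Hence $|iR-s|/|z-s|$ lies between $1/\sqrt2$ and $\sqrt2/\cos t$.
By dominated convergence, $f'(z)/f'(iR)\to e^{i(p-1)t}$ for each fixed $t$.
Moreover, $|iR-s|/|z-s|\le3$ if $|s|\le R/2$.
Therefore
\[ |f'(z)/f'(iR)|\le9(\cos t)^{-1/2} \]
as soon as $\nu(\{|s|>R/2\})\le1/2$.

This bound is integrable in $t$.
Together with \eqref{eq:axis}, it shows that $\rho(R)^{-1}\frac{d}{dt}f(iRe^{it})\to ie^{ipt}$ in $L^1(-\pi/2,\pi/2)$.
Thus, uniformly in $t$,
\begin{equation}\label{eq:arc}
f(iRe^{it})=f(iR)+\rho(R)\left(\int_0^tie^{ipu}\,du+o(1)\right).
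\end{equation}
For $R>|\alpha|$, the endpoints $t=\pm\pi/2$ are included by continuity.

If $p\ge0$, then $f(iR)/A(R)\to1$ by \eqref{eq:axis}.
Since $\rho'/A'=\theta$, l'Hospital's rule gives $\rho/A\to p$.
Substituting these limits in \eqref{eq:arc} gives (i).

If $p<0$, then $f(iR)$ has a finite limit, which we subtract from $f$.
Now $f(iR)/B(R)\to-1$ and $\rho/B\to-p$ for the same reasons.
Hence $f(iRe^{it})=-B(R)(e^{ipt}+o(1))$, and multiplication by $-i$ gives (ii).
\end{proof}

\section{Generators with negative index}\label{sec:neg}

In this section $p<0$, and $f$ is normalized as in Lemma \ref{lem:asym} (ii).
The mean is then large exactly when $Z_n$ is close to $0$.

\begin{Lem}\label{lem:neg}
(i) For $z\in D$,
\begin{equation}\label{eq:two}
c(1+|z|)^{-2}\le\min\{|f(z)|,1\}\le C(1+|z|)^{p/2}.
\end{equation}
(ii) We have $0\in\overline K\setminus K$, and every other point of $\overline K$ sufficiently near $0$ lies in $K$.\\
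(iii) For $w\in\overline K$, we have $\Im w\ge|w|\cos(p\pi/2)$.
\end{Lem}

\begin{proof}
(i) By Lemma \ref{lem:asym}, we only need to bound $|f|$ from below on bounded subsets of $D$.
Let $R$ be so large that $|f|\ge B(R)/2$ on $D\cap\{|z|=R\}$, and take $y>R$ with $|f(iy)|<B(R)/2$.
Suppose that $z\in D$, $|z|<R$ and $|f(z)|<B(R)/2$.
The segment from $f(z)$ to $f(iy)$ lies in $K\cap\{|w|<B(R)/2\}$.
Its image under $g$ is a path in $D$ which crosses the circle of radius $R$, a contradiction.

(ii) The first claim follows from (i).
If $f(z_k)\to w\ne0$ and $|w|$ is small, then \eqref{eq:two} shows that $(z_k)$ is bounded and that eventually $|z_k|\ge|\alpha|+1$.
So a subsequence converges in $D$, and $w\in K$.

(iii) Let $w$ be an interior point of $K$.
Then $sw\in K$ for $0<s\le1$, and $|g(sw)|\to\infty$ as $s\to0$ by \eqref{eq:two}.
Lemma \ref{lem:asym} gives $|\arg(w/i)|\le|p|\pi/2$.
The interior of $K$ is dense in $\overline K$.
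\end{proof}

We measure cancellation by the non-decreasing function
\[ d(\eps):=\inf\{|w+w'|:\ w,w'\in\overline K,\ |w|\ge\eps\},\qquad\eps>0. \]
Since $\overline K$ is convex and contains $0$, it contains $\frac1n\sum_{j\in J}f(x_j)$ for each $J\subset\{1,\dots,n\}$. Hence
\begin{equation}\label{eq:part}
\Big|\frac1n\sum_{j\in J}f(x_j)\Big|\ge\eps\quad\Longrightarrow\quad\Big|\frac1n\sum_{j=1}^nf(x_j)\Big|\ge d(\eps).
\end{equation}

If $p=-1$, we describe the boundary of $K$ near $0$ by
\[ h(u):=\inf\{v:u+iv\in\overline K\},\quad b(u):=u+ih(u),\quad H(u):=h(u)+h(-u). \]
The function $h$ is convex and non-negative, and $h(0)=0$.
So $h(u)/|u|$ is non-decreasing in $|u|$ on each side of $0$.
Since $f(\mp R)=B(R)(\pm1+o(1))$, the function $h$ is finite near $0$ and $h(u)=o(|u|)$.
For small $u\ne0$, the boundary point $b(u)$ lies in $K$ by Lemma \ref{lem:neg} (ii), so $g(b(u))\in\RR\setminus\{\alpha\}$.
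Also $iH(u)/2=(b(u)+b(-u))/2\in K$, so $H(u)>0$.

\begin{Lem}\label{lem:d}
(i) We have $d(\eps)>0$ for every $\eps>0$.\\
(ii) If $-1<p<0$, then $f$ is tame. If $p=-1$, then $f$ is tame if and only if
\begin{equation}\label{eq:type}
H(u)\ge u^\ell\quad\text{for some $\ell>0$ and all small $u>0$.}
\end{equation}
(iii) If $f$ is tame, then there are $C,\ell>0$ such that, for all $n$ and all $x_j\in\RR\setminus\{\alpha\}$,
\begin{equation}\label{eq:min}
|M^f_n(x_1,\dots,x_n)|\le Cn^\ell\big(1+\min_j|x_j|\big)^\ell.
\end{equation}
\end{Lem}

\begin{proof}
If $p>-1$, then Lemma \ref{lem:neg} (iii) gives $d(\eps)\ge\eps\cos(p\pi/2)$.

Let $p=-1$ and let $\eps$ be small.
Suppose that $w,w'\in\overline K$, $|w|\ge\eps$ and $|w+w'|\le\eps/4$.
Then $0\le\Im w\le\eps/4$, so $|\Re w|\ge3\eps/4$.
Hence $\Re w'$ has the opposite sign, and $|\Re w'|\ge\eps/2$.
It follows that $\Im(w+w')\ge H(\eps/2)$.
Thus $d(\eps)\ge\min\{\eps/4,H(\eps/2)\}$, and (i) is proved.

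Suppose that $p>-1$, or that $p=-1$ and \eqref{eq:type} holds.
By the above bounds, there is $k>0$ with $d(\eps)\ge c\eps^k$ for $0<\eps\le1$.
By \eqref{eq:two} and \eqref{eq:part} with $J=\{j\}$, we get
\[ |f(M^f_n(x_1,\dots,x_n))|\ge cn^{-k}(1+|x_j|)^{-2k}\quad\text{for each } j. \]
The upper bound in \eqref{eq:two} now gives \eqref{eq:min}. In particular $f$ is tame.

Conversely, let $p=-1$ and let $f$ be tame.
The real points $x_\pm:=g(b(\pm u))$ satisfy $1+|x_\pm|\le Cu^{-2}$ by \eqref{eq:two}.
Hence $1+|M^f_2(x_+,x_-)|\le Cu^{-2\ell}$.
Since $f(M^f_2(x_+,x_-))=iH(u)/2$, the lower bound in \eqref{eq:two} gives $H(u)\ge cu^{4\ell}$.
This implies \eqref{eq:type}, and completes the proof of (ii) and (iii).
\end{proof}

The next lemma does not require tameness.

\begin{Lem}\label{lem:exp}
Let $s>r>0$, and assume that $\limsup_n\frac1n\log E[|M^f_n|^s]\le0$.
Then, for large $T$, $E[|M^f_n|^r;|M^f_n|>T]$ tends to $0$ exponentially fast.
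\end{Lem}

\begin{proof}
Since $f(X_1)\ne0$, there is a closed disc $V$ at distance $\eps>0$ from $0$ with $a:=P(f(X_1)\in V)>0$.
Let $J:=\{j\le n:f(X_j)\in V\}$.
By Hoeffding's inequality, $|J|\ge an/2$ outside an event of probability at most $e^{-a^2n/2}$.
If $|J|\ge an/2$, then $|Z_n|\ge d(a\eps/2)>0$ by the convexity of $V$ and \eqref{eq:part}.
By \eqref{eq:two}, it follows that $P(|M^f_n|>T)\le e^{-a^2n/2}$ for large $T$.
H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int} for $p<0$]
(i) Let $R$ be large, and suppose that $|X_j|>R$ for all $j\le m$.
By \eqref{eq:two}, we have $|Z_m|\le CR^{p/2}$, and then $1+|M^f_m|\ge cR^{|p|/4}$.
Markov's inequality gives $P(|X_1|>R)^m\le CR^{-r|p|/4}$. So $X_1\in L^{0+}$.

(ii) Let $X_1\in L^a$ with $a>0$, and fix $s>r$.
Since $P(\min_{j\le m}|X_j|>t)=O(t^{-am})$, we have $\min_{j\le m}|X_j|\in L^{s\ell}$ for some $m$.
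By \eqref{eq:min}, $E[|M^f_n|^s]\le Cn^{s\ell}$ for $n\ge m$.
Lemma \ref{lem:exp} gives \eqref{eq:loc} for every $q$.
\end{proof}

\section{Generators with non-negative index}\label{sec:pos}

In this section $p\ge0$, and $f$ is normalized by \eqref{eq:rep}.
We let $\Lambda(w):=|w|$ if $p>0$, and $\Lambda(w):=\max\{\Re w,0\}$ if $p=0$.
In both cases $\Lambda$ is subadditive and positively homogeneous.

\begin{Lem}\label{lem:Phi}
(i) The function $\Phi$ is convex, and $\Phi(s+t)\le\Phi(s)\Phi(t)$ for $s,t\ge0$.\\
(ii) If $\kappa>p$, then $\Phi^\kappa$ is convex on $[t_0,\infty)$ for some $t_0$.\\
(iii) If $p>0$, then $\Phi(Lt)\le L^{1/p}\Phi(t)$ for $L\ge1$ and $t\ge0$.\\
(iv) For $z\in D$,
\begin{equation}\label{eq:comp}
c\big(1+A(|z|)\big)\le1+\Lambda(f(z))\le C\big(1+A(|z|)\big).
\end{equation}
\end{Lem}

\begin{proof}
We have $(\log\Phi)'=1/\rho(\Phi)$ and $(\Phi^\kappa)'=\kappa\Phi^\kappa/\rho(\Phi)$.
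By \eqref{eq:theta}, $\rho$ is non-decreasing.
So $\log\Phi$ is concave, and as it vanishes at $0$, it is subadditive.
Again by \eqref{eq:theta}, $y^\kappa/\rho(y)$ is non-decreasing for all $y$ if $\kappa=1$, and for large $y$ if $\kappa>p$.
This proves (i) and (ii).
For $L,y\ge1$,
\[ A(Ly)\ge\int_1^y\rho(Lv)\,\frac{dv}v\ge L^pA(y), \]
which gives (iii).

For large $|z|$, (iv) follows from Lemma \ref{lem:asym}.
It remains to bound $\Lambda(f(z))$ for $|z|\le R$, where $R>|\alpha|$ is fixed.
By continuity we may assume that $z=x+iy\in\HH$.
We join $z$ by an upward vertical segment to the semicircle of radius $R$, on which $f$ is bounded.

If $p=0$, then $\nu(\RR)=1$, and \eqref{eq:rep} gives $\Re(if')\ge0$.
So $\Re f$ is non-decreasing along the segment, and $\Re f(z)$ is bounded above.

If $p>0$, we use $|i-s|\le1+R+|z-s|\le(1+2R)|z-s|/y$.
By \eqref{eq:rep}, this yields $|f'(z)|\le((1+2R)/y)^{1-p}$.
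This bound is integrable over $0<y<R$, so $|f(z)|$ is bounded.
\end{proof}

By \eqref{eq:comp} and the properties of $\Lambda$, there is an integer $C_0\ge1$ such that $A(|M^f_n(x_1,\dots,x_n)|)\le C_0+\frac{C_0}n\sum_jA(|x_j|)$.
Hence
\begin{equation}\label{eq:key}
|M^f_n(x_1,\dots,x_n)|\le\Phi(C_0)\,\Phi\Big(\frac{C_0}n\sum_{j=1}^nA(|x_j|)\Big).
\end{equation}
By submultiplicativity, the right side is at most $\Phi(C_0)\max\{1,|x_1|,\dots,|x_n|\}^{C_0}$.
Thus $f$ is tame.
With Section \ref{sec:inf} and Lemma \ref{lem:d}, this proves Proposition \ref{prop:index}.

\begin{proof}[Proof of Proposition \ref{prop:int} for $p\ge0$]
Let $\xi_j:=A(|X_j|)$, so that $\Phi(\xi_j)=\max\{1,|X_j|\}$.
By Lemma \ref{lem:Phi} (iii), for $p>0$ as well as for $p=0$, condition $(\mathrm I_r)$ is equivalent to
\begin{equation}\label{eq:orl}
\Phi(\eps\xi_1)\in L^r\quad\text{for some }\eps>0.
\end{equation}

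(i) By Fubini's theorem, there are $x_2,\dots,x_m$ such that $W:=M^f_m(X_1,x_2,\dots,x_m)$ is in $L^r$.
Since $f(X_1)-mf(W)$ is constant, \eqref{eq:comp} gives $\xi_1\le C(1+A(|W|))$.
Hence $\Phi(\xi_1/C)\le\Phi(1)\max\{1,|W|\}$, and \eqref{eq:orl} holds.

(ii) Take $\eps$ as in \eqref{eq:orl} and an integer $m\ge2C_0/\eps$.
We define i.i.d.\ block sums by
\[ Y_l:=\frac{2C_0}m\sum_{j=(l-1)m+1}^{lm}\xi_j,\qquad l\ge1. \]
By submultiplicativity and independence, $E[\Phi(Y_1)^r]\le E[\Phi(\eps\xi_1)^r]^m<\infty$.

We claim that there is a positive, non-decreasing, convex function $\psi$ on $[0,\infty)$ such that
\[ \Phi^r\le\psi^q\quad\text{and}\quad\psi(Y_1)\in L^q. \]
Let $\kappa:=r/q$.
If $\kappa>p$, we take $\psi(t):=\Phi(\max\{t,t_0\})^\kappa$, with $t_0$ from Lemma \ref{lem:Phi} (ii).
If $\kappa\le p$, we take $\psi(t):=\Phi(1)^\kappa(1+t)$, which dominates $\Phi^\kappa$ by Lemma \ref{lem:Phi} (iii).
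In this case we must check that $\xi_1\in L^q$.
If $f(X_1)\in L^q$, this follows from \eqref{eq:comp}.
If $q=r$, it follows from \eqref{eq:orl}, since the increasing convex function $\Phi$ grows at least linearly.
The claim is proved.

Let $n\ge m$ and $k:=\lceil n/m\rceil$, so that $n\le km\le2n$.
Since $\xi_j\ge0$, we have $\frac{C_0}n\sum_{j\le n}\xi_j\le\frac1k\sum_{l\le k}Y_l$.
By \eqref{eq:key} and Jensen's inequality,
\[ |M^f_n|^r\le\Phi(C_0)^r\,\Psi_k^q,\qquad\text{where }\Psi_k:=\frac1k\sum_{l=1}^k\psi(Y_l). \]
Let $a:=E[\psi(Y_1)]$, and let $T^r\ge\Phi(C_0)^r(2a+2)^q$.
On $\{|M^f_n|>T\}$ we have $\Psi_k>2a+2$, and hence $\Psi_k-a>\max\{1,\Psi_k/2\}$.
By Lemma \ref{lem:sum} (i),
\[ E\big[|M^f_n|^r;|M^f_n|>T\big]\le CE\big[|\Psi_k-a|^q;|\Psi_k-a|>1\big]=o(k^{1-q})=o(n^{1-q}).\qedhere \]
\end{proof}

\begin{Rem}
Suppose that $\alpha\notin\RR$ or $p>0$. Then $f$ is bounded on bounded subsets of $D$.
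By Lemma \ref{lem:asym}, $f$ is bounded if $p<0$, and $|f(z)|\le C(1+A(|z|))$ if $p\ge0$.
So $(\mathrm I_2)$ implies $f(X_1)\in L^2$.
For tame generators of this kind, the single hypothesis that $M^f_m\in L^2$ for some $m$ therefore gives \eqref{eq:lim}.
\end{Rem}

\section{Generators which are not tame}\label{sec:wild}

\begin{Thm}[necessity of tameness]\label{thm:wild}
Assume that $f$ is not tame, and let $(a_n)_n$ be a positive sequence tending to $0$.
Then there is an absolutely continuous distribution of $X_1$ such that $f(X_1)$ is bounded, $M^f_n\in L^s$ for all $n\ge1$ and $s>0$, $M^f_n\to\gamma$ in $L^2$, and
\[ \limsup_{n\to\infty}\frac{\Var(M^f_n)}{a_n}=\infty. \]
\end{Thm}

With $a_n=1/n$, conditions (c) and (d) of Theorem \ref{thm:main} hold, and so does \eqref{eq:old} with $\eps_0=0$, but \eqref{eq:lim} fails.
For these generators we have the sufficient condition of Theorem \ref{thm:all}, but we do not give a necessary and sufficient condition on $X_1$.

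\begin{Rem}
Such generators exist.
The function $\varphi(u):=|u|e^{-1/|u|}$, with $\varphi(0):=0$, is strictly convex, and it is real-analytic except at $0$.
Let $f$ map $\HH$ conformally onto $\Omega:=\{u+iv:v>\varphi(u)\}$, with $f(\infty)=0$ and $f(0)=\infty$.
Let $\alpha=0$. Then $K=\overline\Omega\setminus\{0\}$ is convex.

By reflection in analytic arcs, $f$ and $g$ extend holomorphically to small discs centered at the points of $D$ and $K$, respectively.
The extensions agree on overlaps, because by convexity each overlap meets $\HH$ or $\Omega$, respectively.
So $g\circ f$ is the identity on a neighborhood of $D$.
This neighborhood contains a simply connected domain $U=\{x+iy:y>-\delta(x)\}$, where $\delta\ge0$ is continuous and vanishes only at $0$.
Thus Assumption \ref{ass} holds.

Since $f(\infty)$ is finite, $p<0$.
Lemma \ref{lem:neg} (iii) then forces $p=-1$, and $H=2\varphi$ up to a dilation.
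Hence \eqref{eq:type} fails.
\end{Rem}

We turn to the proof of Theorem \ref{thm:wild}.
By Proposition \ref{prop:index}, $p=-1$, and we use the notation of Section \ref{sec:neg}.
By Lemma \ref{lem:d},
\begin{equation}\label{eq:flat}
\liminf_{u\to+0}H(u)/u^\ell=0\quad\text{for every }\ell>0.
\end{equation}

Let $\mathcal Q$ be the set of absolutely continuous probability measures with compact support in $\{x\in\RR:|x|\ge|\alpha|+1\}$.
When $X_1$ has law $Q$, we write $E_Q$ for the expectation and $v_n(Q)$ for $\Var(M^f_n)$.
For $Q\in\mathcal Q$, the convex hull of $f(\operatorname{supp}Q)$ is a compact subset of $K$, and $g$ is bounded and Lipschitz on it. So
\begin{equation}\label{eq:cpt}
|M^f_n|\le C\ \text{ a.s.},\qquad v_n(Q)\le C/n,
\end{equation}
where $C$ depends only on a compact subset of $\RR\setminus\{\alpha\}$ containing $\operatorname{supp}Q$.

The idea is to add rare observations which cancel in a sample of size $N$, but in no smaller sample.

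\begin{Lem}\label{lem:step}
Let $Q\in\mathcal Q$, $\eps>0$ and $N\ge3$, and assume that $v_n(Q)<\eps$ for all $n\ge N$.
Then there is $Q'\in\mathcal Q$, within total variation distance $\eps$ of $Q$, such that\\
(i) $E_{Q'}[|M^f_n|^s]\le E_Q[|M^f_n|^s]+\eps$ for $n<N$ and $0<s\le N$;\\
(ii) $|v_n(Q')-v_n(Q)|\le\eps$ for all $n$;\\
(iii) $v_n(Q')\ge\eps$ for some $n\ge N$.
\end{Lem}

\begin{proof}
Let $u>0$ be small. The constants below may depend on $f$, $Q$ and $N$, but not on $u$.
Put $w_+:=b(u)$ and $w_-:=b(-u/(N-1))$.
Let $I_\pm$ be disjoint compact intervals around $g(w_\pm)$ on which $|f-w_\pm|\le H(u)$.
Let $Q_*$ be the equal mixture of the uniform distributions on $I_+$ and $I_-$.
By \eqref{eq:two}, $Q_*\in\mathcal Q$ for small $u$.
We put
\[ Q_\lambda:=(1-\lambda)Q+\lambda Q_*,\qquad 0\le\lambda\le\lambda_0:=u^{2N+1}. \]

First consider a sample of size $n<N$ from $\operatorname{supp}Q\cup I_+\cup I_-$.
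If one of its points lies in $\operatorname{supp}Q$, then $|Z_n|\ge c$ by \eqref{eq:part} and Lemma \ref{lem:d} (i).
Otherwise, let $n_\pm$ be the number of its points in $I_\pm$.
Since $1\le n_++n_-<N$, the integer $(N-1)n_+-n_-$ is not zero. Hence
\[ |\Re Z_n|\ge u/N^2-H(u)\ge cu. \]
In both cases $1+|M^f_n|\le Cu^{-2}$ by \eqref{eq:two}.
The $n$-fold products of $Q_\lambda$ and $Q$ are within total variation distance $N\lambda_0$.
So, for $n<N$, the moments in (i) and the variance change by $O(u^{-2N}\lambda_0)=O(u)$.
Thus, for small $u$ and all $\lambda\le\lambda_0$, the law $Q_\lambda$ is within distance $\eps$ of $Q$, satisfies (i), and
\begin{equation}\label{eq:smalln}
|v_n(Q_\lambda)-v_n(Q)|<\eps,\qquad n<N.
\end{equation}

Next consider a sample of size $N$ from $Q_{\lambda_0}$.
With probability at least $(\lambda_0/2)^N$, we have $X_1\in I_+$ and $X_2,\dots,X_N\in I_-$.
Since $\Re(w_++(N-1)w_-)=0$, on this event $|Z_N|\le2H(u)$.
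By \eqref{eq:two}, it follows that $1+|M^f_N|\ge cH(u)^{-1/2}$.
On the other hand, with probability at least $1/2$ all points lie in $\operatorname{supp}Q$, and then $|M^f_N|\le C$.
Comparing two independent samples, we obtain, for small $u$,
\[ v_N(Q_{\lambda_0})\ge cu^{N(2N+1)}/H(u). \]
By \eqref{eq:flat}, we can fix a small $u$ for which this exceeds $2\eps$.

Let $F(\lambda):=\sup_n|v_n(Q_\lambda)-v_n(Q)|$.
Each $v_n(Q_\lambda)$ is a polynomial in $\lambda$, and $v_n(Q_\lambda)\to0$ uniformly in $\lambda$ by \eqref{eq:cpt}.
So $F$ is continuous.
Since $F(0)=0$ and $F(\lambda_0)>\eps$, there is $\lambda$ with $F(\lambda)=\eps$.
We let $Q':=Q_\lambda$, which satisfies (ii).
The supremum is attained at some $n$, and $n\ge N$ by \eqref{eq:smalln}.
As $v_n(Q)<\eps$ and variances are non-negative, $v_n(Q')=v_n(Q)+\eps$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wild}]
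Take any $Q^{(0)}\in\mathcal Q$, and let $\eps_k:=4^{-k}$.
Given $Q^{(k-1)}$, choose $N_k\ge k+2$ such that $v_n(Q^{(k-1)})<\eps_k$ and $a_n\le\eps_k/k$ for $n\ge N_k$.
Lemma \ref{lem:step} gives $Q^{(k)}$ and $n_k\ge N_k$ with $v_{n_k}(Q^{(k)})\ge\eps_k$.

The laws $Q^{(k)}$ converge in total variation to an absolutely continuous law $Q$ on $\{|x|\ge|\alpha|+1\}$, and $f$ is bounded on this set.
By Lemma \ref{lem:step} (i), $\sup_kE_{Q^{(k)}}[|M^f_n|^s]<\infty$ for each fixed $n$ and $s$.
Hence $E_Q[|M^f_n|^s]<\infty$, and $v_n(Q^{(k)})\to v_n(Q)$ as $k\to\infty$ by uniform integrability.
By Lemma \ref{lem:step} (ii),
\[ \sup_n|v_n(Q)-v_n(Q^{(k)})|\le\sum_{j>k}\eps_j=\eps_k/3. \]
Therefore $v_n(Q)\to0$, while $v_{n_k}(Q)/a_{n_k}\ge2k/3$.
Finally, $M^f_n\to\gamma$ almost surely under $Q$.
Together with $v_n(Q)\to0$, this gives $E_Q[M^f_n]\to\gamma$, and hence convergence in $L^2$.
\end{proof}

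\section{Higher-order asymptotics}\label{sec:high}

In this section $f$ is tame and $f(X_1)\in L^2$.
Let $\eta_j:=f(X_j)-\mu$.
Let $G$ be a centered Gaussian vector in $\RR^2=\CC$ with the same covariance matrix as $\eta_1$.
By the delta method, $\sqrt n(M^f_n-\gamma)$ converges in law to $G/f'(\gamma)$.

\begin{Thm}[criterion for higher moments]\label{thm:high}
Let $r>2$. Then
\begin{equation}\label{eq:mom}
\lim_{n\to\infty}n^{r/2}E\big[|M^f_n-\gamma|^r\big]=\frac{E[|G|^r]}{|f'(\gamma)|^r}
\end{equation}
if and only if $(\mathrm I_r)$ holds and $P(|f(X_1)|>t)=o(t^{-1-r/2})$ as $t\to\infty$.
\end{Thm}

\begin{Thm}[second term of the variance]\label{thm:second}
Assume $(\mathrm I_2)$ and $f(X_1)\in L^3$.
Let $c_k:=g^{(k)}(\mu)/k!$, $\sigma^2:=E[|\eta_1|^2]$, $\tau:=E[\eta_1^2]$ and $\omega:=E[|\eta_1|^2\eta_1]$. Then
\[ \Var(M^f_n)=\frac{|c_1|^2\sigma^2}n+\frac{2|c_2|^2\sigma^4+2\Re(\overline{c_1}c_2\omega)+6\sigma^2\Re(\overline{c_1}c_3\tau)}{n^2}+o(n^{-2}). \]
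\end{Thm}

\begin{proof}[Proof of Theorem \ref{thm:high}]
By the convergence in law, \eqref{eq:mom} holds if and only if the variables $n^{r/2}|M^f_n-\gamma|^r$ are uniformly integrable from some $n$ on.
Sufficiency therefore follows from \eqref{eq:dom}, Lemma \ref{lem:sum} (ii), and \eqref{eq:loc} with $q=r$, since $1-r<-r/2$.

Conversely, assume \eqref{eq:mom}.
Proposition \ref{prop:int} (i) gives $(\mathrm I_r)$.
By uniform integrability, $P(|M^f_n-\gamma|>\delta)=o(n^{-r/2})$ for each $\delta>0$.
As $f$ is continuous at $\gamma$, we get $P(|\Delta_n|>1)=o(n^{-r/2})$.

Let $\pi_n:=P(|\eta_1|>2n)$, so that $n\pi_n\to0$.
Each of the $n$ events $\{|\eta_j|>2n,\ |n\Delta_n-\eta_j|\le n\}$ implies $|\Delta_n|>1$.
By Bonferroni's inequality and the law of large numbers,
\[ P(|\Delta_n|>1)\ge n\pi_nP(|\eta_2+\dots+\eta_n|\le n)-(n\pi_n)^2=(1-o(1))\,n\pi_n. \]
Hence $\pi_n=o(n^{-1-r/2})$, and the tail condition follows by monotonicity.
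\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Fix $\delta\in(0,1)$ such that $g$ is holomorphic near the closed disc with center $\mu$ and radius $\delta$.
By Lemma \ref{lem:sum} (i), and by \eqref{eq:loc} with $r=2$ and $q=3$,
\begin{equation}\label{eq:out}
E\big[1+|\Delta_n|^3+|M^f_n-\gamma|^2;\ |\Delta_n|>\delta\big]=o(n^{-2}).
\end{equation}
For $|w|\le\delta$, Taylor's formula gives
\begin{align*}
|g(\mu+w)-\gamma|^2={}&|c_1|^2|w|^2+2\Re(\overline{c_1}c_2|w|^2w)\\
&+|c_2|^2|w|^4+2\Re(\overline{c_1}c_3|w|^2w^2)+O(|w|^5).
\end{align*}
We put $w=\Delta_n$ and integrate over $\{|\Delta_n|\le\delta\}$.
In the terms of degree at most three, \eqref{eq:out} allows us to drop the restriction.
We have $E[|\Delta_n|^2]=\sigma^2/n$ and $E[|\Delta_n|^2\Delta_n]=\omega/n^2$.

Since $\eta_1\in L^3$, Lemma \ref{lem:sum} (ii) applies with $r=4$.
So the remainder contributes $o(n^{-2})$, and $n^2$ times the expectation of each quartic term converges to its Gaussian value.
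These values are given by $E[|G|^4]=2\sigma^4+|\tau|^2$ and $E[|G|^2G^2]=3\sigma^2\tau$.
Thus $E[|M^f_n-\gamma|^2]$ equals the asserted expansion plus $|c_2\tau|^2/n^2$.

In the same way, the expansion $g(\mu+w)-\gamma=c_1w+c_2w^2+O(|w|^3)$ gives $E[M^f_n]-\gamma=c_2\tau/n+O(n^{-3/2})$.
Subtracting $|E[M^f_n]-\gamma|^2$ completes the proof.
\end{proof}

\section{Power means and the Cauchy distribution}\label{sec:app}

Let $\beta\in\overline\HH$ and $-1\le p<1$, with $\beta\in\HH$ if $p=-1$.
We consider $f(z)=(z+\beta)^p$ for $p\ne0$, and $f(z)=\log(z+\beta)$ for $p=0$.
These generators satisfy Assumption \ref{ass} with $\alpha=-\beta$; see \cite[Example 1.2]{AOO1} and \cite[Sections 4 and 5]{AOO2}.

\begin{Cor}\label{cor:power}
Let $f(X_1)\in L^1$.
If $p>0$, then \eqref{eq:lim} holds with a finite limit if and only if $X_1\in L^2$.
If $p\le0$, then it does so if and only if $X_1\in L^{0+}$ and $f(X_1)\in L^2$.
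In all other cases $n\Var(M^f_n)\to\infty$.
\end{Cor}

For $p>0$, Proposition \ref{prop:int} (i) shows that \eqref{eq:old} forces $X_1\in L^{2+\eps_0}$.
So \eqref{eq:old} is not necessary even for power means.

\begin{Cor}\label{cor:Cauchy}
Let $X_1$ have a Cauchy distribution.\\
(i) Let $\beta\in\RR$, $-1/2<p<0$ and $r>2$. Then \eqref{eq:mom} holds if and only if $r<2/|p|-2$.\\
(ii) If $p=0$, or if $p<0$ and $\beta\in\HH$, then \eqref{eq:mom} holds for every $r>2$.\\
(iii) If the distribution is standard and $f(z)=1/(z+i)$, then $n\Var(M^f_n)=4+8/n+o(1/n)$.
\end{Cor}

In (i), $f(X_1)\in L^r$ only for $r<1/|p|$.
So for $1/|p|\le r<2/|p|-2$, the normalized mean has convergent $r$-th moments, although those of its linear approximation are infinite.

\begin{proof}[Proof of Corollary \ref{cor:power}]
Since $f''(z)/f'(z)=(p-1)/(z+\beta)$, the index is $p$.
If $p=-1$, then $|\Im(f(x)+f(y))|\ge\Im\beta/|x+\beta|^2$ for real $x,y$, so $f$ is tame in this case too.
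If $p=0$, then $A(R)=\log R+O(1)$ as $R\to\infty$.
Hence $\Phi(\eps A(R))$ is comparable to $R^\eps$, and $(\mathrm I_r)$ means that $X_1\in L^{0+}$.
Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Cauchy}]
Since $p\le0$ and $X_1\in L^{0+}$, condition $(\mathrm I_r)$ holds for every $r$.
In (i), $t^{1/|p|}P(|f(X_1)|>t)$ has a finite positive limit.
In (ii), $f(X_1)$ has all moments.
So both assertions follow from Theorem \ref{thm:high}.

In (iii), $f(X_1)$ is uniformly distributed on the circle with center $\mu=-i/2$ and radius $1/2$.
Hence $\sigma^2=1/4$ and $\tau=\omega=0$.
Since $g(w)=1/w-i$, we have $|c_1|=4$ and $|c_2|=8$.
Theorem \ref{thm:second} gives the assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOO1} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution}, arXiv:2104.06110.

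\bibitem{AOO2} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Properties of complex-valued power means of random variables and their applications}, arXiv:2207.09694.

\bibitem{Akhiezer} N. I. Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis}, Oliver and Boyd, 1965.

\bibitem{BB} M. Barczy and P. Burai, \emph{Limit theorems for Bajraktarevi\'c and Cauchy quotient means of independent identically distributed random variables}, arXiv:1909.02968.

\bibitem{BP1} M. Barczy and Zs. P\'ales, \emph{Limit theorems for deviation means of independent and identically distributed random variables}, arXiv:2112.05183.

\bibitem{BP2} M. Barczy and Zs. P\'ales, \emph{Expected loss of quasi-arithmetic means of exchangeable random variables}, arXiv:2606.22183.

\bibitem{BK} L. E. Baum and M. Katz, \emph{Convergence rates in the law of large numbers}, Trans. Amer. Math. Soc. \textbf{120} (1965), 108--123.

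\bibitem{Carvalho} M. de Carvalho, \emph{Mean, what do you mean?}, Amer. Statist. \textbf{70} (2016), 270--274.

\bibitem{Cramer} H. Cram\'er, \emph{Mathematical Methods of Statistics}, Princeton University Press, 1946.

\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, \emph{Probability inequalities for sums of independent random variables}, Theory Probab. Appl. \textbf{16} (1971), 643--660.

\bibitem{Hurt} J. Hurt, \emph{Asymptotic expansions of functions of statistics}, Apl. Mat. \textbf{21} (1976), 444--456.

\bibitem{Khan} R. A. Khan, \emph{Approximation for the expectation of a function of the sample mean}, Statistics \textbf{38} (2004), no. 2.

\bibitem{MP} A. W. Marshall and F. Proschan, \emph{An inequality for convex functions involving majorization}, J. Math. Anal. Appl. \textbf{12} (1965), 87--90.

\bibitem{OO} K. Okamura and Y. Otobe, \emph{Power means of random variables and characterizations of distributions via fractional calculus}, arXiv:2312.02698.

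\bibitem{Pakes} A. G. Pakes, \emph{On the convergence of moments of geometric and harmonic means}, Statist. Neerlandica \textbf{53} (1999), 96--110.

\bibitem{Petrov} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.

\bibitem{Pommerenke} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.

\end{thebibliography}

\end{document}
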